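\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Ranking under Hidden Attention Windows:\\ Sharp Regret for Stochastic and Adversarial Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform ranks $n$ items for each of $T$ users. Each user reads a prefix of the list and takes their favorite item in it, whatever its value to the platform. The platform sees this item and its payoff, but not the length of the prefix. Agarwal, Niazadeh and Patil introduced this model and determined, up to constant factors, its logarithmic regret for stochastic payoffs and adversarial attention windows.

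We first sharpen their theorem. We find the exact leading constant of the regret, for both fixed and changing user preferences, and attain it with an algorithm that does not know $T$. The same algorithm has worst-case regret $O(\sqrt{nT\log n})$. We prove a matching lower bound, so the problem is strictly harder than the classical stochastic bandit.

We then remove the stochastic assumption. When payoffs and windows are \emph{both} adversarial, we obtain regret $O(n\sqrt{T\log n})$ and prove a lower bound of $\Omega(n\sqrt T)$ for large $T$. Existing linear-bandit and shortest-path methods give $O(n^{3/2}\sqrt T)$. For i.i.d.\ windows with an unknown distribution we obtain $O(\sqrt{nT\log n})$. Finally, we show that logarithmic regret on stochastic payoffs forces regret $\Omega(T/\log T)$ on adversarial ones.
\end{abstract}

\section{Introduction}

A platform that recommends workouts or courses does not decide what its users do. It decides the order of a list, and each user takes the option they like best among those they look at. That option may be of little long-term value, and the platform learns the value of an option only when somebody takes it. Agarwal, Niazadeh and Patil \cite{ANP} showed that the limited attention of users gives the platform enough control to learn anyway.

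Their main theorem concerns stochastic payoffs and adversarial attention windows. It gives logarithmic regret, with a coefficient that is optimal up to a constant factor. It does not identify the optimal coefficient, and it becomes vacuous when two relevant mean payoffs are close. Their second result allows adversarial payoffs, but only with independent windows drawn from a known distribution. Neither result covers a population in which the attention span of a user is related to the payoffs that user generates. This leads to the following question.

\begin{quote}
\emph{What exactly does it cost to learn under adversarial attention windows, and what does it cost when the payoffs are adversarial too?}
\end{quote}

\noindent\textbf{Model.} We use the protocol of \cite{ANP}. In each round the platform sees the utilities of the arriving user and displays a permutation. The user selects the item of highest utility in a prefix of hidden length, the attention window. We study two settings.
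\begin{enumerate}
\item[(i)] Section~\ref{sec:stoch}: i.i.d.\ payoffs with unknown means, and windows and utilities chosen by an adaptive adversary.
\item[(ii)] Section~\ref{sec:adv}: payoffs and windows both chosen by an oblivious adversary, with the best fixed permutation as the benchmark.
\end{enumerate}

\noindent\textbf{Main Technical Results.} In setting (i), let $d_{j,1}<d_{j,2}<\cdots$ be the positive amounts of regret that one selection of item $j$ can cause, and let $d_{j,0}=0$. Put
\begin{equation}\label{eq:constants}
H=\sum_j\frac1{d_{j,1}},\qquad
C^*=2\sum_j\sum_{r\ge1}\frac{d_{j,r}-d_{j,r-1}}{d_{j,r}^2}.
\end{equation}
Theorems 3.1, 3.2 and 3.5 of \cite{ANP} place the optimal expected regret between $\Omega(H\log T)$ and $O(H\log(nT))$. We improve this in two ways, with a single algorithm (Theorem~\ref{thm:stoch}).

\smallskip
\noindent(a) The optimal regret is $(C^*+o(1))\log T$. The lower bound is Theorem~\ref{thm:constant}. At finite horizons, we also replace the factor $\log(nT)$ for item $j$ by $\log(e+Td_{j,1}^2)$.

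\smallskip
\noindent(b) The minimax regret is $\Theta(\sqrt{nT\log n})$ for $T\ge n\log n$. The lower bound is Theorem~\ref{thm:minimax}. In classical bandits the rate is $\Theta(\sqrt{nT})$ \cite{AB}.

\smallskip
In setting (ii), we give an algorithm with regret at most $21n\sqrt{T\log_2(2n)}$ (Theorem~\ref{thm:adv}). It solves one convex program with $O(n^2\log n)$ variables per round. Every algorithm has regret $\Omega(n\sqrt T)$ when $T\ge n^6$ (Theorem~\ref{thm:advlb}), so a gap of only $\sqrt{\log n}$ remains. For i.i.d.\ windows, we remove the assumption of \cite{ANP} that their distribution is known, at the price of a factor $\sqrt{\log n}$ (Theorem~\ref{thm:iid}). Theorem~\ref{thm:tradeoff} shows that no algorithm is close to optimal in both (i) and (ii).

\begin{center}\small
\begin{tabular}{llll}
\toprule
Setting & From earlier work & Our upper bound & Our lower bound\\
\midrule
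(i), fixed instance & $O(H\log(nT))$ \cite{ANP} & $(C^*+o(1))\log T$ & $(C^*-o(1))\log T$\\
(i), worst case & $O(\sqrt{nT\log T})$, via \cite{KNS} & $O(\sqrt{nT\log n})$ & $\Omega(\sqrt{nT\log n})$\\
(ii) & $O(n^{3/2}\sqrt T)$, via \cite{BCK,Ito} & $O(n\sqrt{T\log n})$ & $\Omega(n\sqrt T)$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{High-level Overview of Techniques.} Given any scores for the items, one permutation makes the user select the highest-scoring reachable item for every window at once. We can therefore run an index policy without seeing the window. The difficulty in setting (i) is that the adversary can move the window so that the best reachable item is one we currently underestimate. We bound the total underestimation of each item over all times, in a way that does not involve the windows. The minimax lower bound uses an adversary that retires each item after a fixed number of selections. To avoid regret, the learner must then recognize \emph{every} good item, which costs a factor $\log n$ in samples.

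In setting (ii), a permutation splits the possible windows into intervals, one for each item that can be selected. The feedback tells us only which interval contains the true window. Treating each of the $\Theta(n^3)$ item--interval pairs as an arm is too expensive. We instead anchor each interval at a dyadic core and randomize its two endpoints independently. Membership in an interval is an additive function of its endpoints, so the endpoints can be learned separately. We then weight the regularizer by the length of the core. The cores of one permutation have total length at most $n$, which bounds the range of the regularizer. Only a few cores of each length lie near any one window, which bounds the variance.

\subsection{Further Related Work}

\noindent\emph{Sleeping bandits.} Setting (i) is a stochastic sleeping bandit whose available set is hidden. Kleinberg, Niculescu-Mizil and Sharma \cite{KNS} analyzed upper confidence bounds when this set is visible, and their bounds transfer through Lemma~\ref{lem:maps}. Our summation over gap levels follows \cite{KNS,ANP}. The worst-case bounds we know for that problem are $O(\sqrt{nT\log T})$ and $\Omega(\sqrt{nT})$; see \cite{HHP} for a recent account. Our results in Section~\ref{sec:stoch} also settle the visible case, because utilities can encode any available set and the learner knows the windows in our lower bounds. For adversarial losses and visible i.i.d.\ availability, Schneider and Zimmert \cite{SZ} obtain $\widetilde O(\sqrt{nT})$. Our warm-up borrows from Neu and Valko \cite{NV} the idea of reusing the last observed loss of an arm.

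\smallskip
\noindent\emph{Index policies.} Our index is a variant of those of Lai \cite{Lai} and Garivier and Capp\'e \cite{GC}; see Kaufmann \cite{Kau} for an analysis in classical bandits. Tracking the underestimation of the best arm comes from the analysis of MOSS \cite{AB}. M\'enard and Garivier \cite{MG} attain asymptotic and minimax optimality together in classical bandits. Theorem~\ref{thm:constant} refines the increasing-window construction of \cite{ANP}, which uses the change of measure of Lai and Robbins \cite{LR}.

\smallskip
\noindent\emph{Online combinatorial learning.} Setting (ii) is a linear bandit with at most $4^n$ actions in dimension $n^2$. It is also a shortest-path bandit on a grid with $O(n^2)$ edges. The general bounds of \cite{BCK,Ito} give $O(n^{3/2}\sqrt T)$. Our estimator is a localized form of the edge-minus-vertex estimator of Maiti et al.\ \cite{Maiti}, also used in \cite{Ito}, and our regularizer is a weighted form of the square-root potential of \cite{AB}. The improvement comes from the dyadic graph, the weights, and the restriction of each estimate to one interval. The perturbations in Theorem~\ref{thm:advlb} resemble those used for posted prices in \cite{KL}.

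\section{Preliminaries}

There are $n\ge2$ items. In round $t$ the platform observes distinct utilities $u^t_1,\dots,u^t_n$ and displays a permutation $\pi^t$. The window $w^t\in[n]$ is chosen without seeing $\pi^t$. The user selects the item $y^t$ of highest utility among $\pi^t(1),\dots,\pi^t(w^t)$. The platform observes only $y^t$ and its payoff $r^t_{y^t}$. Logarithms are natural unless marked, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants.

The \emph{rank} of an item is its position in increasing order of utility. With items labeled by rank, a permutation acts through its \emph{selection map} $f(w)=\max\{\pi(1),\dots,\pi(w)\}$. Let
\[
\F=\{f:[n]\to[n]\ :\ f\text{ is nondecreasing and }f(w)\ge w\text{ for all }w\}.
\]
The first part of the next lemma is the integral case of \cite[Theorem 4.1]{ANP}.

\begin{lemma}\label{lem:maps}
The selection maps of permutations are exactly the members of $\F$. For any scores $U_1,\dots,U_n$, the map $f(w)=\argmax_{i\ge w}U_i$, with ties broken toward smaller $i$, lies in $\F$.
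\end{lemma}
\begin{proof}
Selection maps clearly lie in $\F$. Given $f\in\F$, fill the positions in order. At position $w$, put $f(w)$ if it is unused, and otherwise the smallest unused item. Only $w-1<f(w)$ items have been used, so the new item is at most $f(w)$. By monotonicity the maximum of the first $w$ items is $f(w)$. For the second claim, either $f(w)=w<f(w+1)$, or $f(w)>w$ and then $f(w+1)=f(w)$.
\end{proof}

From now on we say that the platform plays a map $f^t\in\F$.

\section{Stochastic Payoffs and Adaptive Attention Windows}\label{sec:stoch}

\subsection{Model and Notation}

Successive selections of item $i$ return i.i.d.\ $1$-sub-Gaussian payoffs with mean $\mu_i\in[0,1]$. Let $\hat\mu_{i,N}$ be the average of the first $N$ of them. Windows and utilities may depend on the whole past. Call an item \emph{reachable} in round $t$ if its rank is at least $w^t$, and let $i^t$ be a reachable item of largest mean. By Lemma~\ref{lem:maps}, one permutation selects a best reachable item for every window. The regret of \cite{ANP} is therefore
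\[
\Reg(T)=\sum_{t=1}^T\Delta^t,\qquad \Delta^t=\mu_{i^t}-\mu_{y^t}.
\]

For the instance-dependent results we assume distinct means and distinguish two regimes.
\begin{itemize}
\item \emph{Changing utilities.} Let $G_j=\{\mu_i-\mu_j:\mu_i>\mu_j\}$.
\item \emph{Fixed utilities.} Label items by rank, put $m(w)=\max_{i\ge w}\mu_i$, and let $G_j=\{m(w)-\mu_j:w\le j\}\setminus\{0\}$.
\end{itemize}
In both regimes, $y^t=j$ implies $\Delta^t\in G_j\cup\{0\}$. The set $G_j$ is empty only for the best item, which we omit from sums over $j$. List $G_j$ as $d_{j,1}<d_{j,2}<\cdots$, write $d_j=d_{j,1}$, and define $H$ and $C^*$ by \eqref{eq:constants}. Then $H$ is the sum of inverse gaps in Theorem 3.1 (changing utilities) or Theorem 3.2 (fixed utilities) of \cite{ANP}. Comparing the terms $r\ge2$ with $\int_{d_j}^\infty z^{-2}dz$ gives $2H\le C^*\le4H$. For any set $S$ of rounds we have
\begin{equation}\label{eq:layers}
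\sum_{t\in S}\Delta^t=\sum_j\sum_{r\ge1}(d_{j,r}-d_{j,r-1})\,\bigl|\{t\in S:y^t=j,\ \Delta^t\ge d_{j,r}\}\bigr|.
\end{equation}

\subsection{The Upper Bound}

\subsubsection{The Algorithm}

Algorithm~\ref{alg:stoch} uses the confidence radius
\[
\beta_t(N)=\sqrt{\frac{2\,\psi(\log(t/N))}{N}}\quad(1\le N\le t),\qquad\text{where }\psi(u)=u+3\log(1+u).
\]
Whatever the window, the user selects a reachable item of largest index.

\begin{algorithm}[ht]
\caption{\textsc{Index Ranking}}\label{alg:stoch}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State For each item $i$, let $N_i$ be the number of its selections so far.
\State Set $U^t_i=\hat\mu_{i,N_i}+\beta_t(N_i)$, or $U^t_i=\infty$ if $N_i=0$.
\State Observe the utilities and play the map of Lemma~\ref{lem:maps} for the scores $U^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stoch}
In either regime, against every adaptive adversary and for every $T\ge3$, Algorithm~\ref{alg:stoch} satisfies
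\begin{align}
\E[\Reg(T)]&\le C^*\log T+O\bigl(H(\log T)^{2/3}\bigr),\label{eq:A}\\
\E[\Reg(T)]&=O\Bigl(\sum_j\frac{\log(e+Td_j^2)}{d_j}\Bigr),\label{eq:B}\\
\E[\Reg(T)]&=O\bigl(\sqrt{nT\log n}\bigr).\label{eq:C}
\end{align}
The last bound does not require distinct means.
\end{theorem}

\subsubsection{Regret Analysis}

We measure underestimation and overestimation by
\[
Z_{i,t}=\max_{1\le N\le t}\bigl(\mu_i-\hat\mu_{i,N}-\beta_t(N)\bigr),\qquad X_{i,N}=\hat\mu_{i,N}-\mu_i .
\]
Both depend only on the payoff sequence of item $i$, so the adversary has no influence on them.

\begin{lemma}\label{lem:tails}
There is an absolute constant $c_0$ such that, for all $i$ and $z>0$,
\[
\sum_{t\ge1}\bP(Z_{i,t}>z)\le\frac{c_0}{z^2},\qquad\sum_{N\ge1}\bP(X_{i,N}>z)\le\frac{c_0}{z^2}.
\]
\end{lemma}
\begin{proof}
The second sum is at most $\sum_{N\ge1}e^{-Nz^2/2}\le2/z^2$.

For the first, put $b_k=te^{-\sqrt k}$ and $\delta_k=\sqrt{k+1}-\sqrt k$ for $k\ge0$. Then $\delta_k\le1$, and $\psi(u)\le4u$ gives $\delta_k\psi(\sqrt k)\le2$. If $Z_{i,t}>z$, then for some $k$ and some $N\in(b_ke^{-\delta_k},b_k]$,
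\[
N(\mu_i-\hat\mu_{i,N})>Nz+\sqrt{2N\psi(\sqrt k)}\ \ge\ \Bigl(e^{-2}b_k^2z^2+2b_k(1-\delta_k)\psi(\sqrt k)\Bigr)^{1/2}.
\]
By the maximal inequality (Fact~\ref{fact:max}), for a given $k$ this has probability at most
\[
\exp\Bigl(-\frac{b_kz^2}{2e^2}-\psi(\sqrt k)+2\Bigr)
=\frac{e^2e^{-\sqrt k}}{(1+\sqrt k)^3}\exp\Bigl(-t\,\frac{e^{-\sqrt k}z^2}{2e^2}\Bigr).
\]
Summing over $t\ge1$ gives at most $2e^4z^{-2}(1+\sqrt k)^{-3}$, which is summable in $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Rounds in which an item is selected for the first time cost at most $\min\{n-1,T\}$ in total. This is at most $\sqrt{nT}$, and at most $H$ when the means are distinct. Consider any other round with $\Delta^t>0$, and suppose that $j=y^t$ has been selected $N\ge1$ times before. Since $U^t_{i^t}\le U^t_j<\infty$,
\[
\mu_{i^t}-Z_{i^t,t}\le U^t_{i^t}\le U^t_j\le\mu_j+X_{j,N}+\beta_T(N).
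\]
Fix $\xi\in(0,1/4]$. The round has at least one of three types:
\[
\text{(I) } Z_{i^t,t}>\xi\Delta^t,\qquad
\text{(II) } X_{j,N}>\xi\Delta^t,\qquad
\text{(III) } \beta_T(N)\ge(1-2\xi)\Delta^t.
\]

\emph{Types I and II.} Fix an item $i$ and $d>0$. Rounds of type I with $i^t=i$ and $\Delta^t\ge d$ cost at most $\xi^{-1}\sum_tZ_{i,t}\ind{Z_{i,t}>\xi d}$. For $a>0$ we have $\E[Z\,\ind{Z>a}]=a\bP(Z>a)+\int_a^\infty\bP(Z>z)\,dz$. By Lemma~\ref{lem:tails}, the expected cost is at most
\begin{equation}\label{eq:deviation}
2c_0/(\xi^2d).
\end{equation}
Each pair $(j,N)$ occurs in at most one round. Hence \eqref{eq:deviation} also bounds the expected cost of the rounds of type II with $y^t=j$ and $\Delta^t\ge d$.

We claim that, for distinct means, types I and II cost $O(H/\xi^2)$ in expectation. For type II take $d=d_j$. For type I it suffices to find an injective map $i\mapsto j(i)$ such that $i^t=i$ and $\Delta^t>0$ imply $\Delta^t\ge d_{j(i)}$. With changing utilities, let $j(i)$ be the item just below $i$ in the order of means.

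With fixed utilities, let $s_1<s_2<\cdots$ be the items that are best for some window, and let $s_0=0$. If $i^t=s_r$, then $y^t\ge w^t>s_{r-1}$. Let $j(s_r)$ be the second best item of rank above $s_{r-1}$; if there is none, then $\Delta^t=0$. A positive $\Delta^t$ is at least $\mu_{s_r}-\mu_{j(s_r)}$, which belongs to $G_{j(s_r)}$. Moreover, $j(s_r)$ either lies strictly between $s_{r-1}$ and $s_r$ or equals $s_{r+1}$. The map is thus injective, and the claim follows.

\emph{Type III.} The number of rounds of type III with $y^t=j$ and $\Delta^t\ge z$ is at most
\[
M(z)=\bigl|\{N\in[T]:\beta_T(N)\ge(1-2\xi)z\}\bigr|\le\frac{2\psi(\log T)}{(1-2\xi)^2z^2}.
\]
By \eqref{eq:layers} and the claim,
\[
\E[\Reg(T)]\le\frac{C^*\psi(\log T)}{(1-2\xi)^2}+O(H/\xi^2).
\]
Taking $\xi=\frac14(\log T)^{-1/3}$ and using $C^*\le4H$ proves \eqref{eq:A}.

Now take $\xi=1/4$. If $\beta_T(N)\ge z/2$, then $Nz^2\le32\log(T/N)$. Either $Nz^2\le1$ or $T/N<Tz^2$, so $M(z)\le32z^{-2}\log(e+Tz^2)$. For $z\ge d$ we have $\log(e+Tz^2)\le\log(e+Td^2)+2\log(z/d)$. The rounds of type III with $y^t=j$ and $\Delta^t\ge d$ therefore cost at most
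\begin{equation}\label{eq:bonus}
dM(d)+\int_d^\infty M(z)\,dz\le\frac{128\log(e+Td^2)}{d}.
\end{equation}
With $d=d_j$, this and the claim prove \eqref{eq:B}.

Finally, let $d=\sqrt{n\log n/T}$. Rounds with $\Delta^t<d$ cost at most $Td$. Summing \eqref{eq:deviation} and \eqref{eq:bonus} over all items bounds the rest by $O(n\log(e+n\log n)/d)$. This proves \eqref{eq:C}.
\end{proof}

Theorem~\ref{thm:stoch} concerns expected regret. The high-probability form of the bounds in \cite{ANP} is recovered by using the radius $\sqrt{2\log(4nN^2/\delta)/N}$ instead. By a union bound, with probability at least $1-\delta$ every $|X_{i,N}|$ is at most this radius. Then $\Delta^t$ is at most twice the radius of $y^t$, and \eqref{eq:layers} gives $\Reg(T)\le n+4C^*\log(4nT^2/\delta)$ for all $T$.

\subsection{The Lower Bounds}

Both \eqref{eq:A} and \eqref{eq:C} are optimal. In this subsection the payoffs are Gaussian with unit variance and means in $[0,1]$, and the algorithm may know $T$. The proofs are in Appendix~\ref{app:stoch}.

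\begin{theorem}\label{thm:constant}
Fix the utilities and let $w^t=\lceil nt/T\rceil$. Suppose that an algorithm has expected regret $o(T^p)$ for every vector of means and every $p>0$. Then for all distinct means in $(0,1)$,
\[
\liminf_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\ge C^*.
\]
\end{theorem}

When the utilities reverse the order of the means, the sets $G_j$ of the two regimes coincide. So Theorem~\ref{thm:constant} also shows that the constant for changing utilities is optimal.

\begin{theorem}\label{thm:minimax}
Let $T\ge n\log n$. For every algorithm there are means, and an adaptive choice of windows and utilities, for which $\E[\Reg(T)]=\Omega(\sqrt{nT\log n})$.
\end{theorem}

\section{Adversarial Payoffs and Adversarial Attention Windows}\label{sec:adv}

The payoff vectors $r^t\in[0,1]^n$ are now arbitrary and fixed in advance. We write $\ell^t_i=1-r^t_i$. We take the utilities to be fixed, label items by rank, and define
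\[
\Reg(T)=\max_{f\in\F}\ \E\sum_{t=1}^T\bigl(\ell^t_{y^t}-\ell^t_{f(w^t)}\bigr).
\]
As in \cite{ANP}, utilities that change obliviously are handled by relabeling the items by rank in each round. The benchmark is then the best fixed permutation of ranks.

\subsection{Warm Up: Windows from an Unknown Distribution}

Suppose first that the windows are i.i.d.\ from an unknown distribution $q$. The platform cannot compute its own selection probabilities, so it cannot form importance weights. We let the waiting time between selections of an item play that role.

Let $\eta=\sqrt{\log n/(nT)}$. If the last selection of item $i$ before round $t$ was in round $s$, set $g^t_i=e^{-\eta(t-s)}\ell^s_i$. If there was none, set $g^t_i=0$. Put
\[
v^t_i=\exp\Bigl(-\eta\sum_{s<t}g^s_i\Bigr),\qquad V^t_w=\sum_{i\ge w}v^t_i.
\]
In round $t$, mark each item $i$ independently with probability $v^t_i/V^t_i$. Let $f^t(w)$ be the smallest marked item that is at least $w$. Item $n$ is always marked, so $f^t\in\F$.

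\begin{theorem}\label{thm:iid}
For every $q$, this algorithm satisfies $\Reg(T)\le n+3\sqrt{nT\log n}$.
\end{theorem}
\begin{proof}
Given the past, $f^t(w)=i$ with probability $\frac{v^t_i}{V^t_i}\prod_{k=w}^{i-1}\frac{V^t_{k+1}}{V^t_k}=\frac{v^t_i}{V^t_w}$ for $i\ge w$. So $i$ is selected with probability $p^t_i=\sum_{w\le i}q_wv^t_i/V^t_w$. Since $g^t\in[0,1]^n$, we have $p^{t+1}_i\ge e^{-\eta}p^t_i$.

Fix $f\in\F$. Apply Fact~\ref{fact:hedge} to the items $w,\dots,n$, multiply by $q_w$, sum over $w$, and take expectations. Since $g^t$ is determined before round $t$, this gives
\begin{equation}\label{eq:hedge}
\E\sum_tg^t_{y^t}\le\sum_wq_w\,\E\sum_tg^t_{f(w)}+\frac{\log n}\eta+\frac{\eta T}8.
\end{equation}
If $s<t$ are consecutive selections of one item, then $g^t_{y^t}\ge\ell^s_{y^s}-\eta(t-s)$. The waiting times of each item sum to at most $T$, and each item has at most one last selection. Hence $\sum_tg^t_{y^t}\ge\sum_t\ell^t_{y^t}-n-\eta nT$.

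Next fix $i$, and let $B_{s,t}$ be the event that $s$ is the last selection of $i$ before $t$. With $0/0=0$,
\[
\E\sum_{t=s+1}^T\ind{B_{s,t}}e^{-\eta(t-s)}
\le\E\sum_{t=s+1}^T\frac{\ind{B_{s,t}}\,p^t_i}{p^s_i}
=\E\sum_{t=s+1}^T\frac{\ind{B_{s,t},\,y^t=i}}{p^s_i}
\le\E\,\frac{\ind{y^s=i}}{p^s_i}\le1.
\]
Multiplying by $\ell^s_i$ and summing over $s$ gives $\E\sum_tg^t_i\le\sum_s\ell^s_i$. Substituting both estimates in \eqref{eq:hedge} bounds the regret by $n+(\log n)/\eta+\eta T(n+\frac18)$.
\end{proof}

\subsection{Selection Maps as Paths through Dyadic Hubs}

From now on the windows are arbitrary and fixed in advance. A \emph{dyadic interval} is a set $\{(r-1)\lambda+1,\dots,r\lambda\}$ with $r\ge1$ and $\lambda\in\{1,2,4,\dots\}$. Inside $[n]$ there are $J=\lfloor\log_2n\rfloor+1$ possible lengths. A \emph{hub} is a pair $h=(i,K)$ of an item $i$ and a dyadic interval $K\subseteq[i]$, its core. Its \emph{scale} is $\lambda_h=|K|$.

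We build a directed acyclic graph on the hubs and the pairs $(i,b)$ with $0\le b\le i\le n$. The pair $(i,b)$ records that exactly the windows $1,\dots,b$ have been assigned to items $1,\dots,i$. There are three kinds of edges.
\begin{itemize}
\item A \emph{skip} edge $(i-1,b)\to(i,b)$ for each $b\le i-1$.
\item An \emph{entry} edge $(i-1,a-1)\to(i,K)$, labeled $a$, for each $a\ge1$ with $0\le\min K-a<2|K|$.
\item An \emph{exit} edge $(i,K)\to(i,b)$, labeled $b$, for each $b\le i$ with $0\le b-\max K<2|K|$.
\end{itemize}
A \emph{path} always runs from $(0,0)$ to $(n,n)$, and we delete all vertices and edges that lie on no path. A path that passes through $(i,K)$ with labels $a$ and $b$ assigns $f(w)=i$ for $a\le w\le b$.

Let $E$ be the set of entry and exit edges. Each $e\in E$ inherits the scale $\lambda_e$ of its hub. Let $E(w)$ consist of the edges of those hubs whose core $K$ is at distance less than $2|K|$ from $w$.

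\begin{lemma}\label{lem:graph}
Every path defines a map in $\F$, and every map in $\F$ is defined by some path. Moreover,
\begin{enumerate}
\item[(a)] $|E|\le4n^2J$;
\item[(b)] the scales of the edges of $E$ on any path sum to at most $2n$;
\item[(c)] $\sum_{e\in E(w)}1/\lambda_e\le20nJ$ for every $w\in[n]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The intervals $[a,b]$ along a path partition $[n]$ from left to right. Their items increase, and $b\le i$. So the map lies in $\F$.

Conversely, let $f\in\F$ and $b_i=|\{w:f(w)\le i\}|\le i$. We connect $(i-1,b_{i-1})$ to $(i,b_i)$. If $b_i=b_{i-1}$, use the skip edge. Otherwise let $K$ be a longest dyadic interval in $[b_{i-1}+1,b_i]$. If this interval extended $2|K|$ or more beyond $K$ on one side, it would contain three consecutive dyadic intervals of length $|K|$. Two of them would form a longer dyadic interval, a contradiction. So the required entry and exit edges of $(i,K)$ exist.

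A hub of scale $\lambda$ has at most $4\lambda$ edges. For each item and scale there are at most $n/\lambda$ hubs, and at most five of them contribute to $E(w)$. This proves (a) and (c). The cores along a path are disjoint and each is counted twice, which proves (b).
\end{proof}

\subsection{The Algorithm}

Identify each path with the indicator vector of its edges. Let $\X$ be the convex hull of these vectors, that is, the polytope of unit flows. For $x\in\X$, let $x_h$ be the total flow on the entry edges of $h$. Algorithm~\ref{alg:adv} follows the regularized leader with
\[
\Phi(x)=-2\sum_{e\in E}\sqrt{\lambda_ex_e},\qquad\eta=\tfrac12\sqrt{n/T}.
\]
Some flow is positive on every edge, and the square root has infinite slope at zero. Hence the iterates satisfy $x^t_e>0$ for all $e\in E$. As is customary, we treat the convex minimization as exact.

\begin{algorithm}[ht]
\caption{\textsc{Ranking through Dyadic Hubs}}\label{alg:adv}
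\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Compute $x^t\in\argmin_{x\in\X}\ \eta\sum_{s<t}\ip{\hat\ell^s}{x}+\Phi(x)$.
\State Walk from $(0,0)$ to $(n,n)$, choosing each outgoing edge $e$ with probability proportional to $x^t_e$.
\State Play the map of this path. Observe $y^t$ and $\ell^t_{y^t}$.
\State Let $h^t$ be the hub of item $y^t$ on the path, entered by edge $e$ and left by edge $e'$.
\State Call a hub $h$ \emph{heavy} if $\lambda_hx^t_h\ge4\eta^2$.
\If{$h^t$ is heavy}
\State Define $\hat\ell^t$ by $\displaystyle\ip{\hat\ell^t}{z}=\ell^t_{y^t}\Bigl(\frac{z_e}{x^t_e}+\frac{z_{e'}}{x^t_{e'}}-\frac{z_{h^t}}{x^t_{h^t}}\Bigr)$.
\Else
\State Set $\hat\ell^t=0$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adv}
For all sequences of payoffs and windows, Algorithm~\ref{alg:adv} satisfies
\[
\Reg(T)\le21\,n\sqrt{T\log_2(2n)}.
\]
\end{theorem}

\subsection{Regret Analysis}

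Write $\E_t$ for expectation given the rounds before $t$. By induction in topological order, the walk uses each edge $e$ with probability $x^t_e$. We first show that the estimator does not overcharge any comparator, although it never sees the window.

\begin{lemma}\label{lem:bias}
If the path $z$ defines the map $f$, then $\E_t\ip{\hat\ell^t}{z}\le\ell^t_{f(w^t)}$. Also, $\ip{\hat\ell^t}{x^t}=\ell^t_{y^t}\,\ind{h^t\text{ is heavy}}$.
\end{lemma}
\begin{proof}
The second claim is immediate. For the first, write $w=w^t$. The quantity $\ip{\hat\ell^t}{z}$ vanishes unless $h^t$ is a heavy hub on $z$. Fix such a hub $h=(i,K)$, and let $a^*,b^*$ be the labels of $z$ at $h$.

Given that the walk visits $h$, its labels $a,b$ there are independent, and each edge $e$ of $h$ is used with probability $x^t_e/x^t_h$. We have $h^t=h$ exactly when the walk visits $h$ and $a\le w\le b$. Therefore
\[
\E_t\bigl[\ind{h^t=h}\ip{\hat\ell^t}{z}\bigr]
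=\ell^t_i\bigl(\bP(a^*\le w\le b)+\bP(a\le w\le b^*)-\bP(a\le w\le b)\bigr),
\]
where the probabilities are conditional on the visit. Every entry label of $h$ is at most every exit label, so $\ind{a\le w\le b}=\ind{a\le w}-\ind{b<w}$ for all pairs of labels. Apply this to the three probabilities. The terms involving $a$ and $b$ cancel, leaving $\ell^t_i\,\ind{a^*\le w\le b^*}$.

These quantities are nonnegative, and their sum over all hubs of $z$ is $\ell^t_{f(w)}$. Their sum over the heavy hubs is no larger.
\end{proof}

With $e,e'$ as in the algorithm and $\lambda=\lambda_{h^t}$, define
\[
Y^t=(\lambda x^t_e)^{-1/2}+(\lambda x^t_{e'})^{-1/2}\ \ge\ 2(\lambda x^t_{h^t})^{-1/2}.
\]
The Bregman divergence of $\Phi$ is $D(z,x)=\sum_{d\in E}\sqrt{\lambda_d/x_d}\,(\sqrt{z_d}-\sqrt{x_d})^2$.

\begin{lemma}\label{lem:stability}
For every $z\in\X$,
\begin{equation}\label{eq:stability}
\ell^t_{y^t}-\ip{\hat\ell^t}{z}-\eta^{-1}D(z,x^t)\le3\eta Y^t.
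\end{equation}
Moreover, $\E_tY^t\le\sqrt{40nJ}$.
\end{lemma}
\begin{proof}
Drop the superscript $t$. If $h$ is not heavy, the left side of \eqref{eq:stability} is at most $1\le2\eta(\lambda x_h)^{-1/2}\le\eta Y$.

If $h$ is heavy, the left side equals $\ip{\hat\ell}{x-z}-D(z,x)/\eta$. We have $\hat\ell_e\in[0,1/x_e]$ and $\hat\ell_{e'}\in[0,1/x_{e'}]$. The other entry edges $d$ of $h$ have $\hat\ell_d\in[-1/x_h,0]$, and all remaining coordinates vanish. For an entry edge $d$ of $h$, heaviness gives $x_d/x_h\le\sqrt{x_d/x_h}\le\sqrt{\lambda x_d}/(2\eta)$. Hence $\hat\ell_dx_d\ge-\sqrt{\lambda_dx_d}/(2\eta)$ for every $d\in E$.

Write $\sqrt{z_d}=(1+s)\sqrt{x_d}$. The contribution of coordinate $d$ is
\[
-2\hat\ell_dx_ds-\Bigl(\hat\ell_dx_d+\frac{\sqrt{\lambda_dx_d}}\eta\Bigr)s^2
\le-2\hat\ell_dx_ds-\frac{\sqrt{\lambda_dx_d}}{2\eta}s^2
\le\frac{2\eta(\hat\ell_dx_d)^2}{\sqrt{\lambda_dx_d}}.
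\]
The edges $e$ and $e'$ contribute at most $2\eta Y$. Since $\sum_dx_d^{3/2}\le x_h^{3/2}$ over the entry edges of $h$, the others contribute at most $2\eta(\lambda x_h)^{-1/2}\le\eta Y$. This proves \eqref{eq:stability}.

For $d\in E$, let $p_d$ be the conditional probability that $d\in\{e,e'\}$. Then $p_d\le x_d$ and $\sum_dp_d=2$. Also $p_d=0$ unless $d\in E(w^t)$. By Cauchy--Schwarz and Lemma~\ref{lem:graph}(c),
\[
\E_tY=\sum_{d\in E(w^t)}\frac{p_d}{\sqrt{\lambda_dx_d}}\le\sum_{d\in E(w^t)}\sqrt{\frac{p_d}{\lambda_d}}\le\sqrt{2\cdot20nJ}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
Fix $f\in\F$ and a path $z$ that defines it. Let $F_t$ be the function minimized in round $t$. First-order optimality gives $F_t(x^{t+1})\ge F_t(x^t)+D(x^{t+1},x^t)$, and so
\[
F_{t+1}(x^{t+1})-F_t(x^t)\ge\eta\ip{\hat\ell^t}{x^{t+1}}+D(x^{t+1},x^t)\ge\eta\bigl(\ell^t_{y^t}-3\eta Y^t\bigr)
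\]
by \eqref{eq:stability}. Sum over $t$, and use $F_{T+1}(x^{T+1})\le F_{T+1}(z)$ and $\Phi(z)\le0$. This yields
\[
\sum_t\bigl(\ell^t_{y^t}-\ip{\hat\ell^t}{z}\bigr)\le-\frac{\Phi(x^1)}\eta+3\eta\sum_tY^t.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:graph}(a,b), $-\Phi(x^1)\le2\sqrt{4n^2J\cdot2n}$. Taking expectations and applying Lemmas~\ref{lem:bias} and~\ref{lem:stability},
\[
\Reg(T)\le\frac{2\sqrt{8n^3J}}\eta+3\eta T\sqrt{40nJ}=\bigl(8\sqrt2+3\sqrt{10}\bigr)\,n\sqrt{JT}\le21\,n\sqrt{T\log_2(2n)}.\qedhere
\]
\end{proof}

\subsection{The Lower Bounds}

The factor $n$ in Theorem~\ref{thm:adv} is necessary. Both proofs for this subsection are in Appendix~\ref{app:adv}.

\begin{theorem}\label{thm:advlb}
Let $n\ge9$ and $T\ge n^6$. For every algorithm there is a sequence of payoffs and windows with $\Reg(T)\ge n\sqrt T/288$.
\end{theorem}

In the construction, the windows are i.i.d.\ from a known distribution, but each window is correlated with the payoffs of its round. The $O(\sqrt{nT})$ bound of \cite{ANP} thus depends on the independence of windows and payoffs.

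In classical bandits one algorithm can be nearly optimal for both stochastic and adversarial payoffs \cite{BS}. Hidden windows rule this out, already for two items.

\begin{theorem}\label{thm:tradeoff}
Let $n=2$ and $1\le S\le\sqrt T/28$. Suppose that, for Bernoulli payoffs with means $(\frac12,\frac14)$, an algorithm has expected regret at most $S$ against every fixed sequence of windows. Then some sequence of payoffs and windows gives it regret at least $T/(384S)$.
\end{theorem}

In particular, logarithmic regret in Section~\ref{sec:stoch} forces regret $\Omega(T/\log T)$ in this section.

\section{Conclusion}

For stochastic payoffs and adversarial windows, one index policy attains both the optimal constant $C^*$ and the minimax rate $\sqrt{nT\log n}$. For adversarial payoffs and windows, the minimax regret at large horizons lies between $\Omega(n\sqrt T)$ and $O(n\sqrt{T\log n})$. We leave open this last factor of $\sqrt{\log n}$ and the rate for $T<n^6$. We also do not know whether the factor $\sqrt{\log n}$ is needed in Theorem~\ref{thm:iid}, or in \eqref{eq:C} when the utilities are fixed.

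\begin{thebibliography}{99}\small
\bibitem{ANP} A.~Agarwal, R.~Niazadeh and P.~Patil. Misalignment, learning, and ranking: Harnessing users limited attention. arXiv:2402.14013, 2024.
\bibitem{AB} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{BCK} S.~Bubeck, N.~Cesa-Bianchi and S.~Kakade. Towards minimax policies for online linear optimization with bandit feedback. \emph{COLT}, 2012.
\bibitem{BS} S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem{CL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{GC} A.~Garivier and O.~Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem{HHP} Z.~Huang, B.~Hu and J.~Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.
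\bibitem{Ito} S.~Ito, K.~Jamieson, H.~Luo, A.~Maiti and T.~Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. arXiv:2510.17103, 2025.
\bibitem{Kau} E.~Kaufmann. On Bayesian index policies for sequential resource allocation. \emph{Annals of Statistics}, 46, 2018.
\bibitem{KL} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. \emph{FOCS}, 2003.
\bibitem{KNS} R.~Kleinberg, A.~Niculescu-Mizil and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80:245--272, 2010.
\bibitem{Lai} T.~L.~Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics}, 15, 1987.
\bibitem{LR} T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6, 1985.
\bibitem{LS} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
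\bibitem{Maiti} A.~Maiti, Z.~Fan, K.~Jamieson, L.~J.~Ratliff and G.~Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461, 2025.
\bibitem{MG} P.~M\'enard and A.~Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. arXiv:1702.07211, 2017.
\bibitem{NV} G.~Neu and M.~Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. \emph{NeurIPS}, 2014.
\bibitem{SZ} J.~Schneider and J.~Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. \emph{NeurIPS}, 2023.
\end{thebibliography}

\appendix

\section{Technical Facts}

\begin{fact}[{\cite[Theorem 9.2]{LS}}]\label{fact:max}
Let $S_N$ be the partial sums of independent, centered, $1$-sub-Gaussian variables. For $a,b>0$, $\bP(\max_{N\le b}S_N\ge a)\le\exp(-a^2/(2b))$.
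\end{fact}

\begin{fact}[{\cite[Theorem 2.2]{CL}}]\label{fact:hedge}
Let $g^1,\dots,g^T\in[0,1]^m$, and let $p^t$ be the probability vector with $p^t_i\propto\exp(-\eta\sum_{s<t}g^s_i)$. For every $i$, $\sum_t\ip{p^t}{g^t}\le\sum_tg^t_i+(\log m)/\eta+\eta T/8$.
\end{fact}

\begin{fact}[{\cite[Chapters 14 and 15]{LS}}]\label{fact:kl}
Let $P$ and $Q$ be the laws of the observed history of one algorithm in two environments. Then $\KL(P\|Q)$ is the $P$-expectation of the sum of the divergences between the one-round feedback distributions. For every event $F$ and every function $N$ of the history with values in $[0,T]$,
\[
P(F)+Q(F^c)\ge\tfrac12e^{-\KL(P\|Q)},\qquad\E_QN\le\E_PN+T\sqrt{\KL(P\|Q)/2}.
\]
The divergence between unit-variance Gaussians with means $a,a'$ is $(a-a')^2/2$. For Bernoulli laws it is at most $(a-a')^2/(a'(1-a'))$, hence at most $\frac{16}3(a-a')^2$ if $a'\in[\frac14,\frac34]$.
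\end{fact}

\section{Proofs of Theorems~\ref{thm:constant} and~\ref{thm:minimax}}\label{app:stoch}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Fix an item $j$ and $d\in G_j$, say $d=m(w)-\mu_j$ with $w\le j$. At least $\lfloor T/n\rfloor$ rounds have window $w$. Let $\tau$ be the last of them, and let $N$ count the selections of $j$ up to round $\tau$. Let $F$ be the event that $j$ is selected in at least half of the rounds with window $w$.

For $0<\epsilon<1-m(w)$, form a second instance by raising $\mu_j$ to $m(w)+\epsilon$. At window $w$, selecting $j$ costs $d$ in the first instance, and not selecting it costs at least $\epsilon$ in the second. Let $R,R'$ be the two expected regrets. Fact~\ref{fact:kl}, applied to the first $\tau$ rounds, gives
\[
R+R'\ge\tfrac12\lfloor T/n\rfloor\min\{d,\epsilon\}\bigl(P(F)+P'(F^c)\bigr)
\ge\tfrac14\lfloor T/n\rfloor\min\{d,\epsilon\}\,e^{-\E[N](d+\epsilon)^2/2}.
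\]
The left side is $o(T^p)$ for all $p>0$. Taking logarithms and then letting $\epsilon\to0$, we get $\liminf_T\E[N]/\log T\ge2/d^2$.

The windows are nondecreasing and $m$ is nonincreasing. So every selection counted by $N$ has $\Delta^t\ge d$. Substituting this bound in \eqref{eq:layers}, for each $j$ and each $d\in G_j$, proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
With $w^t=1$ the problem is a classical bandit, whose minimax regret is at least $\frac1{27}\sqrt{(n-1)T}$ for $T\ge n-1$ \cite[Theorem 15.2]{LS}. We may therefore assume that $n$ is large. Below, $o(1)$ refers to $n\to\infty$, uniformly in $T$ and in the algorithm.

Put $M=\lfloor T/n\rfloor$, $\sigma^2=\frac12\log n$ and $\Delta=\sigma/\sqrt M\le1$. Make each item \emph{good} (mean $\Delta$) or \emph{bad} (mean $0$), independently and with equal probability. An item is \emph{retired} once it has been selected $M$ times. In the first $nM$ rounds, the adversary gives the retired items the lowest utilities and sets $w^t$ to one more than their number. Within each of the two groups it orders items by their labels. The reachable items are then exactly the unretired ones, and all items are retired after $nM$ rounds. Later rounds have nonnegative regret, and we ignore them.

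Let $L$ be the set of the last $\lceil n/4\rceil$ items to retire. We claim that $L$ contains a good item with probability $1-o(1)$. Let $\Lambda_i$ be the log-likelihood ratio of good against bad, computed from the first $M$ payoffs of item $i$. Given the type of $i$, it is Gaussian with mean $\pm\sigma^2/2$ and variance $\sigma^2$. Hence $\bP(\Lambda_i<-\sigma^2)\le e^{-\sigma^2/8}=n^{-1/16}$. By Markov's inequality, with probability $1-o(1)$ at most $n/8$ items have $\Lambda_i<-\sigma^2$. In that case at least $n/8$ items of $L$ have $\Lambda_i\ge-\sigma^2$.

Now condition on the first $M$ payoffs of every item and on the randomness of the algorithm. This determines $L$, because the adversary does not use the types. The types remain independent, and item $i$ is good with probability $e^{\Lambda_i}/(1+e^{\Lambda_i})$. This is at least $1/(2\sqrt n)$ when $\Lambda_i\ge-\sigma^2$. So $L$ has no good item with probability at most $o(1)+e^{-\sqrt n/16}$, which proves the claim.

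With probability $1-o(1)$ there are also at least $3n/8+1$ bad items, and then at least $n/8$ of them lie outside $L$. Each of these is selected $M$ times while all of $L$ is still reachable. The expected regret, averaged over the types, is thus at least $(1-o(1))\,nM\Delta/8=\Omega(\sqrt{nT\log n})$. Some choice of types attains the average.
\end{proof}

\section{Proofs of Theorems~\ref{thm:advlb} and~\ref{thm:tradeoff}}\label{app:adv}

In both proofs the pairs $(w^t,r^t)$ are i.i.d.\ across rounds. This is enough: if the expected regret against a fixed map is at least $R$, then some realization of the sequence has $\Reg(T)\ge R$.

\begin{proof}[Proof of Theorem~\ref{thm:advlb}]
Put $k=\lfloor(n-1)/4\rfloor$, $W=2k+2$ and $\epsilon=k/(16\sqrt T)$. Note that $k\ge\max\{2,n/6\}$ and $4k\epsilon\le1/4$. Windows $1$ and $W$ each have probability $1/4$. Windows $2,\dots,W-1$ each have probability $1/(4k)$. Given the window $w$, the payoffs are independent Bernoulli variables with means $\rho(w,i)$.

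\emph{The environments.} The base environment has
\[
\rho_0(w,i)=\frac12+\frac{\lfloor i/2\rfloor}{4n}\bigl(\ind{w=1}-\ind{w=W}\bigr).
\]
In it, a map $f$ has expected payoff $\frac12-\frac{\gamma(f)}{16n}$, where $\gamma(f)=\lfloor f(W)/2\rfloor-\lfloor f(1)/2\rfloor\ge0$. The constant map $f\equiv n$ has $\gamma=0$.

Let $\Theta$ be the set of pairs $(i,b)$ with $i\in\{W,W+2,\dots,W+2k-2\}$ and $2\le b\le W-2$. Then $i+1\le n$ for each pair, and $|\Theta|=k(2k-1)\ge\max\{6,k^2\}$. Environment $\theta=(i,b)$ adds $4k\epsilon$ to $\rho_0(b,i)$ and subtracts $4k\epsilon$ from $\rho_0(b+1,i)$. All means lie in $[\frac14,\frac34]$. The expected payoff of $f$ becomes
\[
\frac12-\frac{\gamma(f)}{16n}+\epsilon\bigl(\ind{f(b)=i}-\ind{f(b+1)=i}\bigr).
\]
Consider the map equal to $i$ on $[1,b]$, to $i+1$ on $[b+1,W]$, and to $n$ afterwards. It lies in $\F$ and earns $\frac12+\epsilon$.

Say that $f$ \emph{probes} $\theta$ if exactly one of $f(b)$ and $f(b+1)$ equals $i$. Let $N_\theta$ count the rounds in which the played map probes $\theta$. A map that does not probe $\theta$ earns at most $\frac12$, so the regret in environment $\theta$ is at least $\epsilon(T-\E_\theta N_\theta)$.

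\emph{The information in one round.} If $f$ does not probe $\theta$, its feedback has the same law in environments $0$ and $\theta$, because the two changes either do not affect it or cancel. Suppose that $f$ probes $\theta=(i,b)$ and selects $i$ with probability $p$. Then only the conditional mean payoff given $y^t=i$ changes, and it changes by $\epsilon/p$ in absolute value. The divergence is at most $16\epsilon^2/(3p)$.

If $\gamma(f)=0$, then on $[W]$ the map takes values in one pair $\{i,i+1\}$ with $i$ even. It probes at most one $\theta$, and if it does then $f(1)=i$ and $p\ge1/4$. If $\gamma(f)\ge1$, then $f$ takes at most $\gamma(f)+1$ even values on $[W]$, each on an interval. It probes at most $2(\gamma(f)+1)\le4\gamma(f)$ environments, each with $p\ge1/(4k)$.

Let $\Gamma=\E_0\sum_t\gamma(f^t)$. By Fact~\ref{fact:kl},
\[
\sum_\theta\E_0N_\theta\le T+4\Gamma,\qquad\sum_\theta\KL(P_0\|P_\theta)\le22\epsilon^2(T+4k\Gamma).
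\]

\emph{Conclusion.} If $\Gamma\ge T/(4k)$, the regret in the base environment is $\Gamma/(16n)\ge T/(16n^2)\ge n\sqrt T/16$. Otherwise the two sums above are at most $2T$ and $44\epsilon^2T$. Fact~\ref{fact:kl} and Jensen's inequality then give
\[
\frac1{|\Theta|}\sum_\theta\E_\theta N_\theta\le\frac{2T}{|\Theta|}+T\sqrt{\frac{22\epsilon^2T}{|\Theta|}}\le\frac T3+\frac{\sqrt{22}}{16}\,T\le\frac{2T}3.
\]
So some environment $\theta$ has regret at least $\epsilon T/3=k\sqrt T/48\ge n\sqrt T/288$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let the window be $1$ with probability $\rho=1/(48S)$, and $2$ otherwise. In environment $P$, the payoffs are Bernoulli with means $(\frac12,\frac14)$, independently of the window. Environment $Q$ is the same, except that item $2$ has mean $\frac34$ when the window is $1$.

There are two maps, determined by $f(1)$. Let $N$ count the rounds with $f^t(1)=2$. Each of these costs $\rho/4$ in $P$, so the hypothesis gives $\E_PN\le4S/\rho=192S^2\le T/4$.

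When $f(1)=1$, the feedback has the same law in both environments. When $f(1)=2$, item $2$ is always selected, and its mean payoff is $\frac14$ in $P$ and $\frac14+\frac\rho2$ in $Q$. By Fact~\ref{fact:kl},
\[
\KL(P\|Q)\le\tfrac43\rho^2\,\E_PN\le\tfrac19,\qquad\E_QN\le\frac T4+\frac T{\sqrt{18}}\le\frac T2.
\]
In $Q$, each round with $f^t(1)=1$ costs $\rho/4$ against the other map. The regret in $Q$ is therefore at least $\rho T/8=T/(384S)$.
\end{proof}

\end{document}
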